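# Consensus learning on arbitrary networks: A jury theorem uniform in the network size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In consensus learning, independently trained classifiers combine their predictions by running a consensus protocol. Magureanu and Usher gave a jury theorem for the Slush protocol when the learners are equally accurate and everyone can query everyone. We prove a quantitative jury theorem on every undirected network. Suppose that all degrees lie between $d$ and $\Delta$, and that every neighbourhood has average accuracy at least $\frac12+\gamma$. Then each participant is wrong at time $t$ with probability at most $(\Delta/d)\,\gamma^{-C}\exp(-c\min\{t,\gamma^2d\})$. The number of participants does not appear, and no expansion, density or symmetry is assumed. The order $\gamma^2 d$ of the exponent is optimal. The proof rests on a bound for intersecting families under positively correlated measures.

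## 1 Introduction

Ensemble methods rely on the principle behind Condorcet's jury theorem: many independent classifiers, each slightly better than chance, can be combined into a reliable one. In a peer-to-peer system no server is available to count the votes. Consensus learning [1] replaces the count with a gossip protocol such as Slush [2], in which participants repeatedly poll a few peers and adopt any sufficiently popular answer.

The main theorem of [1] concerns $n$ independent learners of common accuracy $p>\frac12$. It states that the accuracy of Slush is at least $p$, and that it approaches $1$ for large $n$. No rate is given, and every participant must be able to poll the entire population. This last assumption reduces the protocol to a birth-death chain.

Peer-to-peer networks, however, are usually sparse and may have bottlenecks. Once $n$ is exponentially large in the degree, some neighbourhoods will typically be unanimously wrong from the start. Such regions can persist or spread, and the network may take very long to agree. It is then unclear whether a long communication phase offers any substantial gain over a single learner. We show that it does.

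### 1.1 Main contributions

Our main result, Theorem 1, strengthens the jury theorem of [1] in three ways.

- **Topology.** It holds on every undirected network. For fixed $p>\frac12$, the long-run error is $e^{-\Omega(d)}$ on all $d$-regular networks, whatever their size. The same is true of irregular networks, up to a degree ratio exponential in $d$.
- **Rate.** It bounds the error at every time, for both continuous-time and synchronous updates. The long-run exponent has the optimal order.
- **Heterogeneity.** Only the average accuracy of each neighbourhood matters, so individual learners may be worse than chance.

The main tool, Theorem 2, is an inequality of Erdős–Ko–Rado type for dependent random sets.

### 1.2 Related works

On the complete graph, the Slush chain was analysed by Cruise and Ganesh [3] before it acquired that name. They obtained exponential error bounds with explicit exponents, and we do not improve their constants on that graph. They identify the extension to general networks as a key open challenge. Later work on the complete graph includes [4], [5].

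For other topologies, sampling-based majority rules have been studied on expanders [6], [7], random graphs with given degrees [8] and stochastic block models [9]. These results use the structure of the graph to obtain fast agreement, which cannot be expected in general.

The closest result we know of is due to Kang and Rivera [10]. They treat synchronous best-of-three voting from independent opinions, with no expansion assumption. They show that the favoured opinion wins if $d=n^{\Omega(1/\log\log n)}$ and $\gamma\ge(\log d)^{-O(1)}$. Theorem 1 needs no relation between $d$ and $n$, allows $\gamma$ of order $\sqrt{(\log\Delta)/d}$, and covers every Slush rule with sample size at least two. It does not recover their doubly logarithmic running time.

Mossel, Neeman and Tamuz [11] study deterministic dynamics that are monotone and treat the labels symmetrically, and we adopt this viewpoint. Their aggregation theorem requires the network to have large symmetry classes, and the error decays polynomially in their size. For recent work on deterministic majority dynamics on random graphs, see [12].

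Several of our techniques adapt classical ideas. The proof of Theorem 2 uses mutually excluding copies of a random set, as in the Widom–Rowlinson model [13], with exponential weights in the spirit of Kotecký and Preiss [14]. Lemma 4.4 is a one-sided multiplicative version of the usual influence estimate for spin systems [15, Ch. I]. The comparison with independent nodes in Appendix B is the standard coupling from propagation of chaos [16].

### 1.3 Organisation

Section 2 collects background material, and Section 3 describes the algorithm and states the results. Section 4 develops the main tools and outlines the argument. Section 5 lists open questions. Estimates specific to Slush are proved in Appendix A, and the proofs of the main results are completed in Appendix B.

## 2 Preliminaries

### 2.1 Jury problems

Let $V$ be a set of $n$ honest base learners, also called nodes, and fix an input to a binary classification task. As in [1], the correct label is *blue* and the wrong label is *red*. Node $v$ is initially blue with probability $p_v$, independently of the others.

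A configuration is identified with its set $A\subseteq V$ of red nodes. We write $A+v$ and $A-v$ for adding and removing a node. The words increasing and decreasing are used in the weak sense.

**Definition 2.1 (Intersecting family).** A family $\mathcal F$ of subsets of $V$ is intersecting if $A\cap B\ne\emptyset$ for all $A,B\in\mathcal F$.

**Definition 2.2 (Association).** A random set $R\subseteq V$ is associated if $\mathbb E[\phi(R)\psi(R)]\ge\mathbb E\phi(R)\,\mathbb E\psi(R)$ for all increasing $\phi,\psi$.

**Definition 2.3 (Attractive spin system).** A spin system is a continuous-time Markov chain on subsets of $V$, in which $v\notin A$ is added at rate $u_v(A)$ and $v\in A$ is removed at rate $r_v(A)$. It is attractive if every $u_v$ is increasing and every $r_v$ is decreasing.

We use the following standard facts.

- **(F1)** A random set that is an increasing function of independent real random variables is associated [17].
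- **(F2)** An attractive spin system with an associated initial state is associated at every later time [18].
- **(F3)** If two attractive spin systems satisfy $u_v\le\hat u_v$ and $r_v\ge\hat r_v$, they can be coupled so that the inclusion $R_t\subseteq\hat R_t$ is preserved [15, Ch. III].
- **(F4)** The average of at least $d$ independent Bernoulli variables exceeds its mean by $\mu>0$ or more with probability at most $e^{-2\mu^2d}$ [19].

### 2.2 The Slush protocol on a network

A network is an undirected graph on $V$, with loops allowed. Node $v$ has neighbourhood $N(v)$ and degree $d_v=|N(v)|$. Put $d=\min_v d_v$ and $\Delta=\max_v d_v$. For a configuration $A$, and for any quantity $y$ indexed by the nodes, write

$$x_v(A)=\frac{|A\cap N(v)|}{d_v},\qquad \bar y_v=\frac1{d_v}\sum_{w\in N(v)}y_w .$$

Fix integers $2\le k\le d$ and $k/2<\alpha\le k$. In particular, $\alpha\geq2$.

**Definition 2.4 (Slush update).** To update, node $v$ samples $k$ members of $N(v)$ uniformly at random. If a colour occurs at least $\alpha$ times in the sample, $v$ adopts it. Otherwise $v$ keeps its colour.

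Sampling may be with or without replacement. Let $h_v(x)$ be the probability that the sample has at least $\alpha$ red entries when $x_v=x$. A blue node then turns red with probability $h_v(x_v)$, and a red node turns blue with probability $h_v(1-x_v)$. Define

$$h(x)=\mathbb P(\mathrm{Bin}(k,x)\ge\alpha),\qquad f(x)=(1-x)h(x)-xh(1-x),$$

$$a=\sup_{0<x\le1}\frac{h(x)}x,\qquad \kappa=\max_{0\le x\le1}\big(ax-h(x)\big).$$

The next lemma is proved in Appendix A.1.

**Lemma 2.5.**

1. *The functions $h$ and $h_v$ are increasing and $k$-Lipschitz, and $|h_v-h|\le k^2/d$. Moreover $h_v(x)\le k^2x^2$ and $1-kx\le h_v(1-x)\le 1-h_v(x)$, and likewise for $h$.*
2. *For $0\le x\le\frac12$, we have $f(x)\le-2^{2-k}x(\frac12-x)$.*
3. *We have $1\le a<2$ and $a-1\le\kappa<1$.*

## 3 Consensus learning on networks

### 3.1 Algorithm description

The algorithm has the two phases introduced in [1].

1. **Individual learning phase.** Every node trains a model and takes its prediction as its initial colour.
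2. **Communication phase.** Nodes perform Slush updates. In *continuous time*, each node updates at the rings of its own rate-one Poisson clock. In *synchronous rounds*, all nodes update independently at times $1,2,\dots$, using the colours of the preceding round.

Let $R_t$ be the red set at time $t$. The accuracy of node $v$ at that time is $\mathbb P_{\rm S}(v,t)=\mathbb P(v\notin R_t)$. The chain analysed in [1] is the continuous-time case with $N(v)=V$ and sampling without replacement.

### 3.2 Summary of key results

**I. The jury theorem.** The following holds for both schedules and both sampling methods.

**Theorem 1.** *There are constants $c,C>0$, depending only on $k$ and $\alpha$, with the following property. Consider independent base learners on any network, and suppose that $\bar p_v\ge\frac12+\gamma$ for all $v$, where $\gamma>0$. Then, for every node $v$ and every time $t\geq 0$,*

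$$1-\mathbb P_{\rm S}(v,t)\ \le\ \frac{\Delta}{d}\,\gamma^{-C}\exp\big(-c\min\{t,\gamma^2d\}\big).\tag{3.1}$$

The other assertion of [1, Theorem 1], namely $\mathbb P_{\rm S}\ge p$, also holds on every network. This follows from known results, as explained in Remark 4.2.

**II. The final decision.** The all-red state is absorbing, so letting $t\to\infty$ gives the following.

**Corollary 3.1.** *Under the assumptions of Theorem 1, the probability that the network ever agrees on the wrong label is at most $(\Delta/d)\gamma^{-C}e^{-c\gamma^2d}$.*

In continuous time, agreement is reached almost surely on any connected network if sampling is with replacement. It is also reached in the setting of [1] when $n\ge2\alpha-1$. Indeed, in both cases a unanimous state is accessible from every configuration. In these cases the corollary bounds the error of the common output.

The bound is at most $1/\Delta$ as soon as $\gamma^2d\ge C'\log\Delta$, for a suitable $C'=C'(k,\alpha)$. Taking $d=\Delta=n$ recovers the convergence statement of [1].

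**III. Lower bounds.**

**Proposition 3.2.** *Suppose that all learners have accuracy $p=\frac12+\gamma$.*

1. *On every network, $1-\mathbb P_{\rm S}(v,t)\ge\frac14(1-4\gamma^2)^n$.*
2. *In continuous time, $1-\mathbb P_{\rm S}(v,t)\ge(1-p)e^{-t}$.*
3. *For sampling without replacement, there are arbitrarily large connected $d$-regular networks on which $1-\mathbb P_{\rm S}(v,t)\ge(1-p)^{d+1}$ for all $v$ and $t$.*

On the complete graph with $\gamma\le\frac14$, the first bound is at least $\frac14e^{-5\gamma^2d}$. Hence the term $\gamma^2d$ in (3.1) has the right order, and in continuous time so does the term $t$. By the third bound, increasing $n$ at fixed degree need not drive the error to zero.

The first bound also shows that the condition $p>\frac12+\frac1n$ in [1] must be read with $p$ fixed, since convergence fails when $\gamma=O(n^{-1/2})$.

## 4 Theoretical analysis

### 4.1 Modelling premises

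Set $\delta=(1-\kappa)/11$ and $\sigma=\delta/k$. Choose $\eta>0$ so small that

$$\eta\le\frac{\delta^2}{3k^3},\qquad k(\eta+\eta^\sigma)\le\delta,\tag{4.1}$$

and put $\lambda=2^{-k}\eta$. These constants depend only on $k$ and $\alpha$, as do all implied constants below. Given $\gamma\in(0,\frac12]$, let

$$\mu=\lambda\gamma,\qquad\varepsilon=\mu/6,\qquad\omega=e^{-2\mu^2d}.$$

In proving Theorem 1 we may assume that

$$k^2/d\le\varepsilon.\tag{4.2}$$

Otherwise $\gamma^2d\le6k^2/\lambda$, and the right side of (3.1) exceeds $1$ for large $C$. We will often use $\varepsilon\le\eta\le\delta/24$ and $e^\varepsilon\le1+2\varepsilon\le 2$.

The local red fractions will be compared with the barrier

$$b(t)=\max\Big\{\eta,\ \tfrac12-\tfrac\gamma2(1+\lambda)^t\Big\}.$$

Let $s$ be the least integer with $b(s)=\eta$. Both $e^s$ and $1/\varepsilon$ are at most $\gamma^{-O(1)}$. Lemma 2.5 gives $f(b)\le-4\lambda(\frac12-b)$, and we have $\frac12-b\ge\frac\gamma2$. Therefore

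$$f(b(t))+\tfrac32\mu\ \le\ -\lambda\big(\tfrac12-b(t)\big)\ \le\ \min\{b'(t),\ b(t+1)-b(t)\},\tag{4.3}$$

where $b'$ is the right derivative.

### 4.2 Intersecting families

We follow the protocol only up to a time $\tau$ that does not depend on $n$. Everything that happens afterwards is handled by the next lemma.

**Lemma 4.1.** *For $t\ge\tau$, we have $\mathbb P(v\in R_t)\le\max_{\mathcal F}\mathbb P(R_\tau\in\mathcal F)$, where the maximum is over intersecting families.*

*Proof.* Condition on the update times and samples in $(\tau,t]$, which are independent of $R_\tau$. Let $\mathcal F$ consist of the values of $R_\tau$ for which $v\in R_t$. Each update preserves inclusion and commutes with exchanging the colours. Hence $\mathcal F$ is closed under supersets, and it contains exactly one of $A$ and $V\setminus A$ for each $A$. If $A,B\in\mathcal F$ were disjoint, then $V\setminus A\supseteq B$ would also lie in $\mathcal F$, a contradiction. ∎

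**Remark 4.2.** The biased Erdős–Ko–Rado theorem states that an intersecting family has probability at most $q$ under the product measure of density $q\le\frac12$ (see [20]). Taking $\tau=0$ gives $\mathbb P_{\rm S}(v,t)\ge p$ for learners of common accuracy $p\geq\frac12$. Compare [11, Section 5].

It is not enough to show that each node is unlikely to lie in $R_\tau$. A random line of a large projective plane contains each point with small probability, yet any two lines meet. We therefore ask that the marginals stay small when the law is reweighted.

**Definition 4.3 (Gentle function).** Given weights $\theta_v\in(0,1]$, a function $\psi\ge0$ on subsets of $V$ is gentle if $\psi(A+v)\le e^{\theta_v}\psi(A)$ for all $A$ and $v\notin A$. For a number $\theta\in(0,1]$, we call $\psi$ *$\theta$-gentle* if this holds with $\theta_v=\theta d_v/\Delta$.

**Theorem 2.** *Let $R$ be an associated random subset of a finite set $V$. Fix weights $\theta_v\in(0,1]$ and $q>0$. Suppose that*

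$$\mathbb E[\mathbf 1_{v\in R}\,\psi(R)]\le q\,\mathbb E\psi(R)\tag{4.4}$$

*for every $v$ and every strictly positive gentle $\psi$. Then every intersecting family $\mathcal F$ satisfies*

$$\mathbb P(R\in\mathcal F)\le\frac{2q}{\min_v\theta_v}.$$

*Proof.* We may assume that $\mathcal F$ is closed under supersets. Adding a positive constant preserves gentleness, so (4.4) extends to all gentle $\psi\ge0$.

Let $\rho=1-e^{-\min_v\theta_v}$ and $M=\lfloor\rho/q\rfloor+1$, and write $\Theta(A)=\sum_{v\in A}\theta_v$. Take independent copies $R^1,R^2,\dots$ of $R$. Put $Z_0\equiv1$ and

$$Z_j(B)=\mathbb E\Big[e^{\Theta(R^1)+\dots+\Theta(R^j)}\,\mathbf 1\{B,R^1,\dots,R^j\text{ are pairwise disjoint}\}\Big].$$

Each $Z_j$ is decreasing. Hence, for fixed $B$ and $j\ge1$, the function

$$\psi(A)=e^{\Theta(A)}\,\mathbf 1_{A\cap B=\emptyset}\,Z_{j-1}(A\cup B)$$

is gentle, and $\mathbb E\psi(R)=Z_j(B)$. A node $v\notin B$ lies in at most one of the disjoint copies. By symmetry and (4.4),

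$$Z_j(B)-Z_j(B+v)=j\,\mathbb E[\mathbf 1_{v\in R}\psi(R)]\le jq\,Z_j(B).$$

For $j\le M-1$ we have $jq\le\rho$, and so $Z_j(B+v)\ge e^{-\theta_v}Z_j(B)$. Thus $\phi_j(A)=e^{\Theta(A)}Z_j(A)$ is increasing for $0\le j\le M-1$. In particular,

$$Z_{j+1}(\emptyset)=\mathbb E\phi_j(R)\ge\phi_j(\emptyset)=Z_j(\emptyset),$$

which shows that $Z_M(\emptyset)\ge1$.

At most one of $M$ pairwise disjoint sets belongs to $\mathcal F$. Using association, and then the symmetry between the copies, we obtain

$$\mathbb P(R\in\mathcal F)\,Z_M(\emptyset)\le\mathbb E[\mathbf 1_{R\in\mathcal F}\,\phi_{M-1}(R)]\le\frac{Z_M(\emptyset)}M .$$

Finally, $1/M\le q/\rho$ and $\rho\ge\frac12\min_v\theta_v$. ∎

### 4.3 Propagation of gentleness

To verify (4.4), we show that gently reweighting the final state gives only a small advantage to red at earlier times.

Consider an attractive spin system, a configuration $A$ and a node $w\notin A$. With $A'=A+w$, put

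$$S(A,w)=\frac1{d_w}\Big[\sum_{v\notin A'}d_v\big(u_v(A')-u_v(A)\big)+\sum_{v\in A}d_v\big(r_v(A)-r_v(A')\big)\Big],$$

$$H(A,w)=u_w(A)+r_w(A').$$

These measure how fast a discrepancy at $w$ spreads and how fast it heals.

**Lemma 4.4.** *Let $L$ be the generator of an attractive spin system, and suppose that $e^\varepsilon S(A,w)-e^{-\varepsilon}H(A,w)\le g$ for all $A$ and $w\notin A$, where $g\ge0$. If $\psi>0$ is $\theta$-gentle and $\theta e^{g\tau}\le\varepsilon$, then $e^{\tau L}\psi$ is $\theta e^{g\tau}$-gentle.*

*Proof.* By continuity in $\tau$, we may assume $\theta e^{g\tau}<\varepsilon$. Take $\theta'>\theta$ and $g'>g$ with $\theta'e^{g'\tau}\le\varepsilon$. Write $\varphi=e^{tL}\psi$ and $\theta_v=\theta'e^{g't}d_v/\Delta$.

At $t=0$, all the inequalities $\varphi(A')\le e^{\theta_w}\varphi(A)$ are strict. Suppose that equality first occurs at a time $t\le\tau$, for a pair $(A,w)$. Differentiating $\log(\varphi(A')/\varphi(A))$ at that time gives

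$$\frac{L\varphi(A')}{\varphi(A')}-\frac{L\varphi(A)}{\varphi(A)}\ge g'\theta_w.\tag{4.5}$$

We bound the contribution of each node to the left side.

- The node $w$ contributes $-r_w(A')(1-e^{-\theta_w})-u_w(A)(e^{\theta_w}-1)\le-e^{-\varepsilon}\theta_wH(A,w)$.
- For $v\notin A'$, let $y=\varphi(A+v)/\varphi(A)\le e^{\theta_v}$. The equality at $(A,w)$ implies $\varphi(A'+v)/\varphi(A')\le y$. So $v$ contributes at most $(u_v(A')-u_v(A))(y-1)$, and $y-1\le e^\varepsilon\theta_v$.
- For $v\in A$, let $y=\varphi(A-v)/\varphi(A)\ge e^{-\theta_v}$. Again $\varphi(A'-v)/\varphi(A')\le y$. So $v$ contributes at most $(r_v(A)-r_v(A'))(1-y)$, and $1-y\le\theta_v$.

Since $\theta_v=\theta_wd_v/d_w$, the total is at most $\theta_w(e^\varepsilon S-e^{-\varepsilon}H)\le g\theta_w$. This contradicts (4.5). Now let $\theta'\downarrow\theta$ and $g'\downarrow g$. ∎

**Lemma 4.5.** *Reweight a product measure with marginals $\pi_v$ by a strictly positive $\varepsilon$-gentle function. A sample from the resulting law can be coupled to lie inside a sample from a product measure with marginals $\pi'_v\le e^\varepsilon\pi_v$.*

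*Proof.* The function is $e^{\varepsilon|A|}$ times a decreasing function. Reweighting by the first factor gives the product measure with $\pi'_v=e^\varepsilon\pi_v/(1-\pi_v+e^\varepsilon\pi_v)$. By (F1), reweighting by the second factor cannot raise the mean of an increasing function. This stochastic domination is equivalent to the stated coupling [15, Ch. II]. ∎

### 4.4 Towards proving Theorem 1

By Lemma 4.1, Theorem 1 reduces to the following estimate.

**Proposition 4.6.** *There are $c_1,C_1>0$, depending only on $k$ and $\alpha$, such that the following holds under (4.2) and the assumptions of Theorem 1. For every integer $T\ge0$ and every intersecting family $\mathcal F$,*

$$\mathbb P(R_{s+T}\in\mathcal F)\le\frac\Delta d\,\gamma^{-C_1}\big(e^{-c_1T}+\omega e^{C_1T}\big).$$

The proof is in Appendix B, and runs as follows. By time $s$, the red fraction of any given neighbourhood is very likely to be small. From then on, the red marginals decay exponentially, even after reweighting. Theorem 2 divides these marginals by the weights $\theta_v$, which must shrink at the rate $g$ of Lemma 4.4. The decay therefore has to be faster than $g$.

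In synchronous rounds this is achieved by taking $\eta$ small. In continuous time the decay rate cannot exceed $1$, because a red node must wait for its clock, whereas the direct bound on $g$ is of order $k$. We therefore pass to a process with a larger red set, for which the decay rate is close to $1$ and $g$ is close to $\kappa$. The strict inequality $\kappa<1$ then closes the argument.

## 5 Conclusions and outlook

On any network with moderately balanced degrees, Slush gives every participant an error exponent of the same order as that of a central jury of size $d$. This guarantee holds however large the network is and however long the protocol runs.

We have not optimised the constants, and several questions remain. We do not know whether the factor $\Delta/d$ is necessary. Removing the factor $\gamma^{-C}$ would close the gap of order $\sqrt{\log d}$ between the sufficient and the necessary bias for regular networks. It would also be interesting to know whether cliques have the worst exponent among $d$-regular networks. Finally, Byzantine participants break the colour symmetry used in Lemma 4.1 and are not covered here.

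## Appendix A. The Slush protocol

### A.1 Proof of Lemma 2.5

*Part 1.* Monotonicity is clear. A given neighbour appears in the sample with probability at most $k/d_v$, so $h_v$ is $k$-Lipschitz. Also $h'(x)=k\,\mathbb P(\mathrm{Bin}(k-1,x)=\alpha-1)\le k$. The two sampling methods can be coupled to agree unless a draw is repeated, which has probability at most $k^2/d$.

Since $\alpha\ge2$, a union bound over pairs of draws gives $h_v(x)\le k^2x^2$. The sample is entirely blue with probability at least $1-kx$. Since $\alpha>k/2$, the two colours cannot both reach the threshold. The same arguments apply to $h$.

*Part 2.* We have

$$f(x)=\sum_{j=\alpha}^k\binom kj\Big[x^j(1-x)^{k-j+1}-x^{k-j+1}(1-x)^j\Big].$$

For $x\le\frac12$ every term is non-positive, because $j\ge k-j+1$. The term $j=k$ equals

$$-x(1-x)\big[(1-x)^{k-1}-x^{k-1}\big]\le-x(1-x)^{k-1}(1-2x)\le-2^{2-k}x\big(\tfrac12-x\big).$$

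*Part 3.* For $x\le\frac12$, the first two parts give $(1-x)h(x)\le x(1-h(x))$, that is, $h(x)\le x$. Since $h(1)=1$, the supremum defining $a$ is attained at some $y>\frac12$. It follows that $1\le a<2$. Taking $x=1$ gives $\kappa\ge a-1$.

The function $ax-h(x)$ vanishes at $0$. For $0<x\le y$, it is strictly less than $ay=h(y)\le1$. For $x>y$, it is at most $a-h(y)=h(y)(1/y-1)<1$. By continuity, $\kappa<1$. ∎

### A.2 A dominating process

Continuous-time Slush is the attractive spin system with $u_v=h_v(x_v)$ and $r_v=h_v(1-x_v)$. It has $S\le k$, so Lemma 4.4 applies to it with $g=2k$.

Let $\beta=a-\kappa$, so that $11\delta\le\beta\le1$. Put

$$z_v(A)=\max\{\mathbf 1_{v\in A},\ x_v(A)^\sigma\},$$

and define a second attractive spin system by

$$\hat u_v=\delta x_v+a(x_v-\eta)_+,\qquad\hat r_v=\max\{0,\ \beta-\delta-ax_v,\ 1-k\bar z_v\}.\tag{A.1}$$

The function $z$ counts a node with many red neighbours as almost red already. This limits the number of recoveries that the node can delay by turning red.

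**Lemma A.1.** *Assume (4.2). Then $\hat u_v\ge u_v$ and $\hat r_v\le r_v$, and Lemma 4.4 applies to (A.1) with $g=1-5\delta$.*

*Proof.* If $x_v\le\delta/k^2$, then $u_v\le k^2x_v^2\le\delta x_v\le\hat u_v$. Otherwise, by (4.1) and (4.2),

$$\hat u_v\ge ax_v+\delta^2/k^2-2\eta\ge h(x_v)+\eta\ge u_v.$$

The definition of $\kappa$ gives $h(1-x)\ge\beta-ax$, so $r_v\ge\beta-\delta-ax_v$. Also $r_v\ge1-kx_v\ge1-k\bar z_v$. Hence $\hat r_v\le r_v$.

Now fix $w\notin A$ and let $A'=A+w$. Since the network is undirected,

$$\sum_{v\in A}d_v\big(\bar z_v(A')-\bar z_v(A)\big)=\sum_{y\in V}d_y\,x_y(A)\big(z_y(A')-z_y(A)\big).\tag{A.2}$$

Write $x=x_y(A)$ in the term indexed by $y$. Terms with $x=0$ vanish. The term $y=w$ is

$$d_wx(1-x^\sigma)\le d_w\,\sigma x\log(1/x)\le\sigma d_w.$$

By concavity, each term with $y\in N(w)\setminus\{w\}$ is at most

$$d_yx\big((x+1/d_y)^\sigma-x^\sigma\big)\le\sigma x^\sigma\le\sigma.$$

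All other terms vanish, so (A.2) is at most $2\sigma d_w$.

In passing from $A$ to $A'$, the rate $\hat u_v$ rises by at most $(a+\delta)\mathbf 1_{v\in N(w)}/d_v$. The rate $\hat r_v$ falls by at most $a\mathbf 1_{v\in N(w)}/d_v+k(\bar z_v(A')-\bar z_v(A))$. Each node occurs in at most one of the two sums defining $S$, so

$$S\le a+\delta+2k\sigma=a+3\delta.$$

With $x=x_w(A)$, we also have

$$H\ge a(x-\eta)+\beta-\delta-a(x+1/d)\ge\beta-2\delta.$$

Therefore $e^\varepsilon S-e^{-\varepsilon}H\le\kappa+5\delta+7\varepsilon\le\kappa+6\delta=1-5\delta$. ∎

## Appendix B. Proofs of main results

Throughout, $\tau=s+T$. Given a Markov chain $(X_t)_{t\le\tau}$ on subsets of $V$ and a function $\psi>0$, put

$$\psi_t(A)=\mathbb E[\psi(X_\tau)\mid X_t=A].$$

Let $\mathbb Q$ be the law of the chain reweighted by $\psi(X_\tau)$. By Doob's transform, $X$ is a Markov chain under $\mathbb Q$. Its initial law is reweighted by $\psi_0$. In continuous time, the rate from $A$ to $B$ is multiplied by $\psi_t(B)/\psi_t(A)$. In discrete time, the law of $X_{t+1}$ given $X_t$ is reweighted by $\psi_{t+1}$.

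Condition (4.4) for $X_\tau$ says that $\mathbb Q(v\in X_\tau)\le q$. We write

$$\xi_v=\big(x_v(X_t)-b(t)\big)_+,\qquad m_v(t)=\mathbb Q(v\in X_t),\qquad m(t)=\max_vm_v(t).$$

### B.1 Proof of Proposition 4.6 in continuous time

Let $X$ start from $R_0$, follow Slush on $[0,s]$, and follow (A.1) on $[s,\tau]$. By Lemma A.1 and (F3), we may assume $R_\tau\subseteq X_\tau$. By (F1) and (F2), $X_\tau$ is associated. Closing $\mathcal F$ under supersets keeps it intersecting, so it suffices to bound $\mathbb P(X_\tau\in\mathcal F)$.

Set

$$\theta=\varepsilon\exp\big(-2ks-(1-5\delta)T\big),$$

and let $\psi>0$ be $\theta$-gentle. Two applications of Lemma 4.4 show that every $\psi_t$ is $\varepsilon$-gentle. Under $\mathbb Q$, the addition rates $\tilde u_v$ are therefore at most $e^\varepsilon$ times the original ones. The removal rates $\tilde r_v$ are at least $e^{-\varepsilon}$ times the original ones.

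**Step 1: bounds on the rates.** Let $K=k/\eta$ and $\Xi_v=K(\xi_v+\bar\xi_v)$. Define the positive deterministic rates

$$(U,D)=\begin{cases}\big(h(b)+3\varepsilon,\ h(1-b)-3\varepsilon\big),&t<s,\\ (2\delta\eta,\ 1-2\delta),&t\ge s,\end{cases}$$

where $b=b(t)$. We claim that

$$\tilde u_v\le U+\Xi_v,\qquad\tilde r_v\ge D-\Xi_v.\tag{B.1}$$

For $t<s$, Lemma 2.5 and (4.2) give $\tilde u_v\le h(x_v)+3\varepsilon$ and $\tilde r_v\ge h(1-x_v)-2\varepsilon$. The claim follows because $h$ is increasing and $k$-Lipschitz.

For $t\ge s$ we have $b=\eta$, and

$$\tilde u_v\le2\delta x_v+4\xi_v\le2\delta\eta+6\xi_v.\tag{B.2}$$

By concavity, $x_w^\sigma\le\eta^\sigma+(\sigma/\eta)\xi_w$. Hence, by (4.1),

$$k\bar z_v\le k\big(\eta+\xi_v+\eta^\sigma+(\sigma/\eta)\bar\xi_v\big)\le\delta+\Xi_v.$$

Thus $\tilde r_v\ge\hat r_v-\varepsilon\ge1-2\delta-\Xi_v$, which proves (B.1).

**Step 2: comparison with independent nodes.** By Lemma 4.5, under $\mathbb Q$ we can take $X_0\subseteq Y_0$, where $Y_0$ has a product law with marginals at most $1-p_v+2\varepsilon$. Let the nodes of $Y_t$ evolve independently, being added at rate $U$ and removed at rate $D$. The mean $y(t)$ of $x_v(Y_t)$ satisfies

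$$y'=(1-y)U-yD,\qquad y(0)\le\tfrac12-\gamma+2\varepsilon\le b(0)-\mu.$$

The function $b-\mu$ is a supersolution of this linear equation. For $t<s$ we have $U+D\le1$, so by (4.3) the right side at $y=b-\mu$ is at most $f(b)+3\varepsilon+\mu\le b'$. For $t\ge s$, it is at most $2\delta\eta-(1-2\delta)\eta/2\le0$. Hence $y\le b-\mu$ throughout, and (F4) gives

$$\mathbb E_{\mathbb Q}\big(x_v(Y_t)-b(t)\big)_+\le\omega.$$

Couple $X$ and $Y$ as follows. Where they agree at a node, they flip together at the smaller of their two rates, and separately at the residual rates. Where they disagree, they flip separately. This preserves both marginal laws. By (B.1), node $v$ enters $X_t\setminus Y_t$ at rate at most $\Xi_v$.

Let $\nu(t)=\max_v\mathbb Q(v\in X_t\setminus Y_t)$. Since $x_v(X_t)\le x_v(Y_t)+x_v(X_t\setminus Y_t)$, we have $\mathbb E_{\mathbb Q}\xi_v\le\omega+\nu(t)$. Therefore

$$\nu(t)\le2K\int_0^t(\omega+\nu(t'))\,dt'.$$

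Grönwall's inequality gives $\omega+\nu(t)\le\omega e^{2Kt}$, and so

$$\mathbb E_{\mathbb Q}\Xi_v\le2K\omega e^{2K\tau}\qquad\text{for all }t\le\tau.\tag{B.3}$$

**Step 3: decay of the marginals.** For $t\ge s$, we combine the first inequality of (B.2), the second inequality of (B.1), and (B.3). This gives

$$m_v'\le2\delta\,\bar m_v-(1-2\delta)m_v+4K\omega e^{2K\tau}.$$

Thus $m'\le-(1-4\delta)m+4K\omega e^{2K\tau}$ almost everywhere. Since $m(s)\le1$,

$$m(\tau)\le q:=e^{-(1-4\delta)T}+8K\omega e^{2K\tau}.$$

This bound does not depend on $\psi$, so Theorem 2 yields

$$\mathbb P(X_\tau\in\mathcal F)\le\frac{2q\Delta}{\theta d}\le\frac{2\Delta}{\varepsilon d}\,e^{2ks}\Big(e^{-\delta T}+8K\omega\,e^{2Ks+(2K+1)T}\Big).$$

As $e^s$ and $1/\varepsilon$ are at most $\gamma^{-O(1)}$, and $\gamma\le\frac12$, this is the required estimate. ∎

### B.2 Proof of Proposition 4.6 in synchronous rounds

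Here we take $X=R$. Given $X_t=A$, the nodes are red in the next round independently, with probabilities

$$\pi_v(A)=\begin{cases}h_v(x_v),&v\notin A,\\ 1-h_v(1-x_v),&v\in A.\end{cases}$$

By Lemma 2.5, $\pi_v$ is increasing in $A$. Declare $v$ red when an independent uniform variable exceeds $1-\pi_v(A)$. Then (F1) shows that $X_\tau$ is associated.

**Step 1: gentleness.** Let $\varphi>0$ be $\theta$-gentle with $\theta\le\varepsilon$, and let $\Phi(\pi)$ be its mean under the product measure with marginals $\pi$. As a function of $\pi_v$, we have $\Phi=(1-\pi_v)\Phi_0+\pi_v\Phi_1$ with $\Phi_1\le e^{\theta_v}\Phi_0$. Hence

$$\frac{\partial\log\Phi}{\partial\pi_v}\le e^{\theta_v}-1\le2\theta_v.$$

Moreover, $\sum_vd_v(\pi_v(A+w)-\pi_v(A))\le(k+1)d_w$. It follows that

$$\log\Phi(\pi(A+w))-\log\Phi(\pi(A))\le2(k+1)\theta_w\le3k\theta_w.$$

We now take $\theta=\varepsilon(3k)^{-\tau}$ and let $\psi>0$ be $\theta$-gentle. By the last inequality, every $\psi_t$ is $\varepsilon$-gentle.

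**Step 2: the barrier.** With $b=b(t)$, Lemma 2.5 and (4.2) give

$$\pi_w(X_t)\le h(b)+\mathbf 1_{w\in X_t}\big(1-h(b)-h(1-b)\big)+k\xi_w+\varepsilon.$$

By Lemma 4.5, under $\mathbb Q$ and given $X_t$, we can take $X_{t+1}\subseteq Y$, where $Y$ has a product law with marginals at most $e^\varepsilon\pi_w\le\pi_w+2\varepsilon$. Averaging over $w\in N(v)$ and using (4.3), we find that the conditional mean of $x_v(Y)$ is at most

$$b+f(b)+3\varepsilon+\xi_v+k\bar\xi_v\ \le\ b(t+1)-\mu+\xi_v+k\bar\xi_v.$$

Let $\mathcal E_t$ be the value of $\max_v\mathbb E_{\mathbb Q}\xi_v$ at time $t$. By (F4), $\mathcal E_{t+1}\le\omega+(k+1)\mathcal E_t$. The initial comparison in Appendix B.1 gives $\mathcal E_0\le\omega$. Therefore $\mathcal E_t\le(k+2)^t\omega$.

**Step 3: decay of the marginals.** For $t\ge s$, Lemma 2.5 gives

$$\pi_v(X_t)\le k^2x_v\,(x_v+\mathbf 1_{v\in X_t})\le k^2\eta\,(x_v+\mathbf 1_{v\in X_t})+2k^2\xi_v.$$

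Hence $m(t+1)\le4k^2\eta\,m(t)+4k^2\mathcal E_t$. By (4.1) we have $4k^2\eta\le1/(6k)$, so

$$m(\tau)\le q:=(6k)^{-T}+8k^2(k+2)^\tau\omega.$$

Theorem 2 now yields

$$\mathbb P(R_\tau\in\mathcal F)\le\frac{2\Delta}{\varepsilon d}\,(3k)^s\Big(2^{-T}+8k^2(3k)^T(k+2)^{s+T}\omega\Big),$$

which has the required form. ∎

### B.3 Proof of Theorem 1

For $t\ge s$, take $T=\lfloor\min\{t-s,\ \mu^2d/C_1\}\rfloor$. Then

$$\omega e^{C_1T}\le e^{-\mu^2d},\qquad e^{-c_1T}\le e^{c_1(s+1)}\exp\big(-c_1\min\{t,\mu^2d/C_1\}\big).$$

Since $\mu=\lambda\gamma$ and $e^s\le\gamma^{-O(1)}$, Lemma 4.1 and Proposition 4.6 give (3.1). For $t<s$, the right side of (3.1) is at least $\gamma^{-C}e^{-cs}$, which exceeds $1$ for large $C$. ∎

### B.4 Proof of Proposition 3.2

*Part 1.* Let $P$ be the law of $R_0$, and let $\mathcal F$ be the family in the proof of Lemma 4.1 with $\tau=0$. It contains one set from each complementary pair. By the Cauchy–Schwarz inequality,

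$$P(\mathcal F)\ge\frac12\sum_A\min\{P(A),P(V\setminus A)\}\ge\frac14\Big(\sum_A\sqrt{P(A)P(V\setminus A)}\Big)^2=\frac14\big(4p(1-p)\big)^n.$$

Averaging over the updates gives the claim.

*Part 2.* With probability $(1-p)e^{-t}$, node $v$ starts red and has not updated by time $t$.

*Part 3.* Take any number, at least two, of loopless cliques on $d+1$ nodes. Delete one edge from each, and join the cliques in a ring through the endpoints of the deleted edges. The resulting network is connected and $d$-regular, and every node has at most one neighbour outside its own clique. Since $\alpha\ge2$ and sampling is without replacement, a clique that starts entirely red stays red forever. For each clique this has probability $(1-p)^{d+1}$. ∎
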